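# Global Convergence of Nonconvex Reweighted Least Squares for Structured Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteratively reweighted least squares (IRLS) is the usual solver for $\ell_q$-analysis minimization. For $q<1$, its known recovery guarantees assume a starting point near the truth or a condition on the limit. We prove global guarantees for the plain iteration with a geometrically decreasing smoothing parameter. If the analysis operator is orthogonal or a random tight frame, then for every $0\le q<1$ the iteration converges linearly to each signal with $k$ nonzero analysis coefficients, given $O(k\log(en/k))$ Gaussian samples. It is also stable under noise. For a fixed support, about $2k_{\rm eff}\log(n/k)$ samples suffice, where $k_{\rm eff}\le k$ depends on the magnitudes. Basis pursuit needs $2k\log(n/k)$, which is 4.6 times larger for Gaussian coefficients and can be larger by an unbounded factor. For general redundant operators we prove global convergence with an additional factor $d^{O(1-q)}$ in the sample size, where $d$ is the dimension. A tight frame with only $d+1$ rows shows that such a factor is unavoidable.

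## 1 Introduction

Consider the linear model
$$y=X\beta^*+w,$$
where $X\in\mathbb R^{m\times d}$, $m<d$, and $w$ is noise. In structured sparse learning one knows an operator $D\in\mathbb R^{n\times d}$ for which $D\beta^*$ is sparse. Without noise, a natural estimator is the solution of
$$\min_\beta\ \|D\beta\|_q^q\quad\text{s.t.}\quad X\beta=y. \tag{1}$$
For $q=1$ this is the convex $\ell_1$-analysis problem. For $q<1$ it is nonconvex, and what one computes in practice is the output of a local method.

Zhang, Qian and Zhang (2015) proposed a reweighted method for this problem, called CoIRLq. In their experiments it succeeds with fewer samples for suitable $q<1$ than for $q=1$. Their sample complexity results, however, concern the global minimizer of (1). This leaves two questions. Does the algorithm find the signal? Does it need fewer samples than the convex program? To our knowledge, neither has been answered for nonconvex IRLS in the undersampled regime, even when $D=I$.

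We answer both questions for a geometric smoothing schedule. The answers depend on the operator.

- For orthogonal operators and random tight frames, nonconvex IRLS started at zero converges linearly and stably, with the optimal order of samples (Theorems 1 and 2).
- For orthogonal operators and $k/n\to0$, it needs no more samples than basis pursuit to leading order. It needs fewer when the nonzero magnitudes are spread out (Theorem 3).
- For every operator of full column rank, it converges if the sample size includes a power of $d$ (Theorem 4). This loss is real. On one tight frame it fails with $d^{(1-q)/30}$ samples, although the convex program needs only $O(\log d)$ (Theorem 5).

### 1.1 Related Work

Gorodnitsky and Rao (1997) used IRLS for sparse recovery. Chartrand and Yin (2008) found experimentally that decreasing the smoothing parameter gradually is important when $q<1$. Daubechies et al. (2010) proved global convergence for $q=1$ and local superlinear convergence for $q<1$. Global linear rates are now known for several convex objectives (Mukhoty et al., 2019; Kümmerle et al., 2021, 2026). For $q<1$, Lai et al. (2013) and Peng et al. (2022) analyze limit points and local rates. The recovery bound of Zhang, Qian and Zhang (2015, Theorem 6) applies a restricted isometry to the final error, and so presupposes that the output is cosparse.

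Guarantees for the global minimizer of (1) were given by Candès et al. (2011) for $q=1$, and by Aldroubi et al. (2012) and Lin and Li (2016) for $q<1$.

Continuation has been analyzed for other nonconvex methods (Mohimani et al., 2010; Wang et al., 2014). The usual argument needs the restricted curvature of the data term to dominate the concavity of the penalty. For IRLS the concavity is larger by a factor of order $n/m$, so a different argument is required.

Gains over basis pursuit are known for two-step reweighted $\ell_1$ minimization (Khajehnejad et al., 2015), and have been studied for message passing (Zheng et al., 2017). The benefit of unequal magnitudes is familiar for greedy methods (Fletcher et al., 2012). Our accounting over scales is in the spirit of T. Zhang's (2011) analysis of orthogonal matching pursuit.

## 2 Preliminaries

Throughout, $X$ has rank $m$, and $D$ has rank $d$, condition number $\kappa$ and pseudoinverse $D^+$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Products, quotients, absolute values and maxima of vectors are entrywise. The positive constants $C,c$ may change from line to line, and depend only on $q$ unless stated otherwise. A Gaussian design has independent $N(0,1/m)$ entries.

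We study the following iteration.

**Algorithm 1.** Fix an integer $M\ge1$ and $\varepsilon_0>0$. Set $\beta^0=0$ and $\varepsilon_t=2^{-t/M}\varepsilon_0$. For $t\ge0$, let
$$\beta^{t+1}=\arg\min_{X\beta=y}\ \sum_{i=1}^n\big((D\beta^t)_i^2+\varepsilon_t^2\big)^{q/2-1}(D\beta)_i^2 .$$

This is the least squares form of CoIRLq, with the data imposed as a constraint and with a geometric schedule in place of its order-statistic rule. It does not use the sparsity level. The case $q=0$ corresponds to the logarithmic penalty.

Write $z^t=D\beta^t$, and let $z^*$ be the $k$-sparse target. In the noiseless case $z^*=D\beta^*$. **We always assume $\varepsilon_0\ge2\|z^*\|$.** Any crude upper bound will do, since it enters the iteration count only through its logarithm.

Let $K=D\,\mathrm{Null}(X)$, and let $P$ be the orthogonal projection onto $K^\perp$. Set
$$\bar m=\operatorname{rank}P=m+n-d,\qquad \theta=n/\bar m,\qquad \Lambda=\log\log(16\theta).$$
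For square $D$ we have $\bar m=m$.

Let $\delta_s$ be the least $\delta$ such that $\big|\|Xv\|^2-\|v\|^2\big|\le\delta\|v\|^2$ whenever $v=D^+z$ and $\|z\|_0\le s$. A Gaussian design has $\delta_s\le1/2$ with high probability if $m\ge Cs\log(en/s)$ (Candès et al., 2011).

**Definition 1.** The pair $(X,D)$ is *isotropic* if $X$ is Gaussian and $D$ is either a fixed orthogonal matrix or an independent, uniformly random matrix with $D^TD=I$.

In both cases $K$ is a uniformly random subspace of $\mathbb R^n$.

**Definition 2.** The *effective sparsity* of $z$ is
$$k_{\rm eff}(z)=\sup_{\tau>0}\ \tau^{-2}\sum_{i:\,|z_i|\le\tau}z_i^2 .$$

Clearly $k_{\rm eff}(z)\le\|z\|_0$, with equality only if all nonzero entries have the same modulus.

## 3 Main Results

In Theorems 1–3 we take $0\le q<1$ and $M=\lceil C_0\Lambda^2\rceil$, where $C_0$ is a suitable constant depending only on $q$. All proofs are in the Appendix.

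### 3.1 Exact Recovery in the Noiseless Case

**Theorem 1.** *Consider the following two conditions.*

*(i) $D$ is orthogonal, $XX^T=\theta I$, and $\delta_s\le c/\Lambda$ for some $s\ge Ck\Lambda$.*

*(ii) $(X,D)$ is isotropic and $\bar m\ge Ck\log(en/k)$.*

*Under (i), and with probability at least $1-Ce^{-c\bar m}$ under (ii), the following holds. For every $\beta^*$ with $\|D\beta^*\|_0\le k$, Algorithm 1 with $y=X\beta^*$ satisfies*
$$\|z^{t+1}-z^*\|\le C\theta\sqrt k\,\varepsilon_t\qquad\text{for all }t\ge0. \tag{2}$$

Here $\|z^t-z^*\|=\|\beta^t-\beta^*\|$. The bound halves after every $O(\Lambda^2)$ least squares solves. Condition (i) applies to subsampled orthogonal transforms with the restricted isometry property.

### 3.2 Stable Recovery in the Noisy Case

**Theorem 2.** *Under the conditions of Theorem 1, and on the same event, let $y\in\mathbb R^m$ be arbitrary and let $z^*\in\mathbb R^n$ be any $k$-sparse vector. Put*
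$$\sigma=\sqrt\theta\,\min\{\|D\beta-z^*\|:X\beta=y\}.$$
*Then the bound (2) holds for every $t$ with $\theta\sqrt k\,\varepsilon_t\ge C\sigma$.*

Stopping at the last such $t$ gives an error of $O(\sigma)$. Under (i), $\sigma=\|y-XD^Tz^*\|$. The same holds up to a constant factor, with high probability, for orthogonal $D$ and Gaussian $X$ with $m\le d/2$. In these cases, take $z^*$ to be the best $k$-term approximation of $D\beta^*$. The upper restricted isometry bound then gives the usual estimate
$$\|\hat\beta-\beta^*\|\le C\Big(\|w\|+\|D\beta^*-z^*\|+k^{-1/2}\|D\beta^*-z^*\|_1\Big).$$
The order $k\log(en/k)$ is necessary for stable uniform recovery by any method (Foucart et al., 2010).

### 3.3 Benefits of Nonconvex Reweighting

**Theorem 3.** *Fix $\iota>0$. Let $(X,D)$ be isotropic, and let $n\to\infty$ with $k\ge\log n$ and $k/n\to0$. Fix a set $T$ of $k$ indices. With probability tending to one, (2) holds in the noiseless case for all $\beta^*$ such that $z^*=D\beta^*$ is supported in $T$ and*
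$$\bar m\ \ge\ (2+\iota)\,k_{\rm eff}(z^*)\log(n/k)+k\log^{3/4}(n/k).$$

For orthogonal $D$, basis pursuit needs $(2-o(1))k\log(n/k)$ Gaussian samples for each fixed vector with $k$ nonzero coefficients, whatever their magnitudes (Donoho and Tanner, 2009; Amelunxen et al., 2014; Foygel and Mackey, 2014). Table 1 compares the two methods. For independent entries distributed as $Z$, the ratio $k_{\rm eff}/k$ converges to $\sup_\tau\tau^{-2}\mathbb E[Z^2;|Z|\le\tau]$.

**Table 1.** Leading constant in $m/(k\log(n/k))$.

| Nonzero entries | Algorithm 1, any $q<1$ (sufficient) | Basis pursuit (necessary) |
|---|---|---|
| Equal moduli | $2$ | $2$ |
| Uniform on $[-1,1]$ | $2/3$ | $2$ |
| Moduli $1,1/2,\dots,1/k$ | $1/2$ | $2$ |
| Gaussian | $0.43$ | $2$ |
| Geometric decay | $o(1)$ | $2$ |

### 3.4 General Analysis Operators

**Theorem 4.** *Let $0<q\le1$, let $D$ be arbitrary, and let $\vartheta\ge\max\{1,\|X\|^2\}$. Assume that $M\ge C\kappa^2\vartheta$ and that $\delta_s\le1/2$ for some*
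$$s\ge C\kappa^2k\,\vartheta^{\frac{2-2q}{2-q}} .$$
*Then, for every $\beta^*$ with $\|D\beta^*\|_0\le k$ and $y=X\beta^*$,*
$$\|z^t-z^*\|\le C\kappa^2\vartheta\sqrt k\,\varepsilon_t\qquad\text{for all }t\ge1 .$$

For Gaussian $X$ we may take $\vartheta=9d/m$. A sufficient sample size is then
$$m\ge C\,(\kappa^2k\log n)^{\frac{2-q}{4-3q}}\ d^{\frac{2-2q}{4-3q}} .$$
The exponent of $d$ is proportional to $1-q$, up to a factor of four. The next theorem shows that this order is correct.

**Theorem 5.** *There is an absolute constant $k_0$ with the following property. Let $0\le q<1$, and let $d\to\infty$ with $C\log d\le m\le d^{(1-q)/30}$. There are a matrix $D\in\mathbb R^{(d+1)\times d}$ with $D^TD=I$ and a vector $\beta^*$ with $\|D\beta^*\|_0=k_0$ such that, with probability tending to one over Gaussian $X$, the following holds. For every $M\ge C\log\log d$ there are arbitrarily large $\varepsilon_0$ for which Algorithm 1 with $y=X\beta^*$ satisfies*
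$$\liminf_{t\to\infty}\|\beta^t-\beta^*\|\ge\|\beta^*\|/\sqrt2 .$$

**Remark 1.** In this example, $\beta^*$ is the solution of (1) for $0<q\le1$ with high probability (Candès et al., 2011; Aldroubi et al., 2012). The failure therefore belongs to the iteration. Taking $M$ larger does not remove it.

## 4 Analysis of the Iteratively Reweighted Method

### 4.1 Convergence Analysis

Let $p=2-q$, $\rho=2^{1/M}$ and $\gamma(x)=(1+x^2)^{p/2}$. Define
$$x^t=z^t/\varepsilon_t,\qquad \gamma^t=\gamma(x^t),\qquad u^t=\frac{z^{t+1}}{\varepsilon_t\gamma^t},\qquad\text{so that}\quad x^{t+1}=\rho\gamma^tu^t .$$
The optimality condition of the least squares step is $u^t\in K^\perp$. The feasible set is $z^*+\zeta+K$, where $\zeta\in K^\perp$ and $\|\zeta\|=\sigma/\sqrt\theta$. Put
$$b^t=\frac{z^*}{\theta\varepsilon_t},\qquad v^t=b^t-\frac{(\gamma^t-1)u^t}{\theta},\qquad e^t=u^t-v^t,\qquad \omega^t=\frac{\theta}{\theta+\gamma^t-1}.$$
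Applying $P$ to the feasibility relation gives the first identity below. The other two follow from the definitions:
$$u^t=\theta Pv^t+\zeta/\varepsilon_t,\qquad u^t=\omega^t(b^t+e^t),\qquad v^t=\omega^tb^t-(1-\omega^t)e^t. \tag{3}$$

Thus each coordinate follows a scalar recursion with input $b_i^t+e_i^t$. The coordinates interact only through $e^t=Hv^t+\zeta/\varepsilon_t$, where $H=\theta P-I$.

For $q<1$ the scalar recursion has the threshold
$$c_q=\max_{x>0}x/\gamma(x)\in[1/2,1),$$
attained at $x_q=(1-q)^{-1/2}$.

**Lemma 1.** *(a) Let $0<a_0\le c_q/\rho$. If $z_i^*=0$ and $|e_i^\tau|\le a_0$ for all $\tau<t$, then $\gamma_i^t-1\le C_1|u_i^{t-1}|^2\le C_1a_0^2$, where $C_1=4\gamma(x_q)^2$.*

*(b) Let $a_1=4$, or let $a_1\in(c_q,4)$ and let $\theta$ be large in terms of $q$ and $a_1$. There is an integer $N\le C(q,a_1)\Lambda$ with the following property. If $t\ge N$ and $|b_i^\tau+e_i^\tau|\ge a_1$ for $t-N\le\tau<t$, then $|x_i^t|\ge\frac12\theta\,|b_i^{t-1}+e_i^{t-1}|$.*

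A coordinate that has been switched on can stay on under a much smaller input. We therefore never assume that a false coordinate is switched off. Instead we bound the number that are switched on during the whole run.

Two quantities are needed:
$$\mu(S)=\sup_{\|v^1\|,\dots,\|v^M\|\le1}\Big\|\max_{\tau\le M}|H_{SS}v^\tau|\Big\|,\qquad \pi(h)=\max_{|J|\le\lceil h\rceil}\|P_{JJ}\| .$$
The function $\mu$ is increasing in $S$, and $\|H_{SS}\|\le\mu(S)\le\sqrt M\|H_{SS}\|$.

Given a set $S$ and a time $t^*$, let $\mathcal B_j=\{t\le t^*:jM\le t<(j+1)M\}$, and define
$$V_j=\max_{t\in\mathcal B_j}\|v_S^t\|,\qquad E_j=\Big\|\max_{t\in\mathcal B_j}|e_S^t|\Big\| .$$
Empty blocks contribute zero.

**Lemma 2.** *There are constants $C_2,C_3\ge1$ depending only on $q$ for which the following holds. Take $a_0,a_1,N$ as in Lemma 1, with $N<M$, and take $\eta\in(0,1]$ with $2^{N/M}\le1+\eta$. Let $S\supseteq\operatorname{supp}z^*$, and assume $|e_i^t|\le a_0$ for all $i\notin S$ and $t<t^*$. Put $\chi=C_1a_0^2\,\pi(C_2\theta k/a_0^2)$, and suppose that*
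$$\mu(S)+2\sqrt M\chi\le\Delta\le\eta/20,\qquad \sigma\le\Delta\,\theta\sqrt k\,\varepsilon_{t^*}.$$
*Then the bound (2) holds for $t\le t^*$, and*
$$\sum_jV_j^2\le C_3k,\qquad \sum_jE_j^2\le C_3\Delta^2k. \tag{4}$$
*If $\sigma=0$, then in addition $\|e_S^t-H_{SS}v_S^t\|\le2\chi\|v_S^t\|$ for $t\le t^*$, and*
$$\max_jV_j\le\frac{(1+\eta)^2a_1\sqrt{k_{\rm eff}(z^*)}+C\theta^{q-1}\sqrt k}{1-10\Delta/\eta}. \tag{5}$$

The bounds (4) do not depend on $t^*$ or on the dynamic range of the signal.

### 4.2 Analysis of Random Designs

The bound $\mu(S)\le\sqrt M\|H_{SS}\|$ would cost a factor $M$ in the sample size. For random subspaces this factor can be avoided.

**Lemma 3.** *Let $K$ be uniformly random.*

*(a) For fixed $S$ with $|S|\le\bar m$ and for $0<r\le1$, we have $\mu(S)\le C(\sqrt{M|S|/\bar m}+r)$ with probability at least $1-2e^{-c\bar mr^2}$.*

*(b) For a fixed integer $1\le h\le n$, we have $\pi(h)\le C(\bar m+h\log(en/h))/n$ with probability at least $1-2e^{-\bar m}$.*

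## 5 Conclusion

With geometric smoothing, nonconvex IRLS is a globally convergent and stable recovery method. For orthogonal operators it provably improves on basis pursuit. For redundant operators the comparison can reverse, and one extra row can cost a power of the dimension.

Three questions remain open. We have not shown that the constant in Theorem 3 is necessary. The exponents in Theorems 4 and 5 agree only up to a constant factor. Our results also do not cover the order-statistic smoothing rule of the original CoIRLq.

## References

- A. Aldroubi, X. Chen and A. Powell. Perturbations of measurement matrices and dictionaries in compressed sensing. *Appl. Comput. Harmon. Anal.*, 2012.
- D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
- E. Candès, Y. Eldar, D. Needell and P. Randall. Compressed sensing with coherent and redundant dictionaries. *Appl. Comput. Harmon. Anal.*, 2011.
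- R. Chartrand and W. Yin. Iteratively reweighted algorithms for compressive sensing. *ICASSP*, 2008.
- I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.*, 2010.
- D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.
- A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.
- A. Fletcher, S. Rangan and V. Goyal. Ranked sparse signal support detection. *IEEE Trans. Signal Process.*, 2012.
- S. Foucart, A. Pajor, H. Rauhut and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity*, 2010.
- R. Foygel and L. Mackey. Corrupted sensing: novel guarantees for separating structured signals. *IEEE Trans. Inf. Theory*, 2014.
- I. Gorodnitsky and B. Rao. Sparse signal reconstruction from limited data using FOCUSS. *IEEE Trans. Signal Process.*, 1997.
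- M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi. Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. *IEEE Trans. Inf. Theory*, 2015.
- C. Kümmerle, C. Mayrink Verdun and D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *NeurIPS*, 2021.
- C. Kümmerle, T. Masak and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.
- M.-J. Lai, Y. Xu and W. Yin. Improved iteratively reweighted least squares for unconstrained smoothed $\ell_q$ minimization. *SIAM J. Numer. Anal.*, 2013.
- J. Lin and S. Li. Restricted $q$-isometry properties adapted to frames for nonconvex $l_q$-analysis. arXiv:1602.06399, 2016.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
- H. Mohimani, M. Babaie-Zadeh, I. Gorodnitsky and C. Jutten. Sparse recovery using smoothed $\ell^0$ (SL0): convergence analysis. arXiv preprint, 2010.
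- B. Mukhoty, G. Gopakumar, P. Jain and P. Kar. Globally-convergent iteratively reweighted least squares for robust regression problems. *AISTATS*, 2019.
- L. Peng, C. Kümmerle and R. Vidal. Global linear and local superlinear convergence of IRLS for non-smooth robust regression. *NeurIPS*, 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- Z. Wang, H. Liu and T. Zhang. Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Statist.*, 2014.
- S. Zhang, H. Qian and Z. Zhang. A nonconvex approach for structured sparse learning. arXiv:1503.02164, 2015.
- T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory*, 2011.
- L. Zheng, A. Maleki, H. Weng, X. Wang and T. Long. Does $\ell_p$-minimization outperform $\ell_1$-minimization? *IEEE Trans. Inf. Theory*, 2017.

# Appendix

We use the following standard facts (Meckes, 2019; Vershynin, 2018; Edelman, 1988).

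- **(F1)** Let a function be 1-Lipschitz in the Frobenius norm. The probability that it exceeds its median by $r$ is at most $2e^{-cnr^2}$ for a uniform matrix in $SO(n)$, and at most $e^{-r^2/2}$ for a standard Gaussian matrix.
- **(F2)** For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+r$ of $\sqrt a$ with probability at least $1-2e^{-r^2/2}$.
- **(F3)** The least singular value of a standard Gaussian $m\times m$ matrix is below $r/\sqrt m$ with probability at most $Cr$.

A superscript $+$ denotes the value at the next iteration.

## A The Proof of Lemma 1

(a) By (3), $|u_i^\tau|\le a_0$ for $\tau<t$. If $|x_i^\tau|\le x_q$, then $|x_i^{\tau+1}|\le\rho a_0\gamma(x_q)\le x_q$. Since $x^0=0$, this holds up to time $t$. Hence $\gamma_i^t-1\le|x_i^t|^2\le C_1|u_i^{t-1}|^2$.

(b) We drop the index $i$. We have $|x^+|\ge\gamma\omega|b+e|$ and $(\gamma\omega)^{-1}\le\gamma^{-1}+\theta^{-1}$. It therefore suffices to show that $\gamma^{t-1}\ge\theta$.

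If $a_1=4$, then $\gamma^+\ge(2\min\{\gamma,\theta\})^p$ throughout the window. As $p>1$, $\gamma$ reaches $\theta$ within $C\Lambda$ steps and stays above it.

Otherwise, choose $\alpha\in(0,1]$ with $(1+\alpha)^2c_q\le a_1$. While $\gamma\le\alpha\theta$,
$$|x^+|\ge(1+\alpha)c_q\gamma(x)\ge\max\{c_q,\ (1+\alpha)|x|,\ c_q|x|^p\}.$$
So $|x|$ passes any fixed constant in a bounded number of steps, and then grows doubly exponentially. This stage lasts at most $C(q,a_1)\Lambda$ steps. Once $\gamma\ge\alpha\theta$, we have $\gamma^+\ge(c_q\alpha\theta/2)^p\ge\theta$ for large $\theta$, and this persists. ∎

## B The Proof of Lemma 2

**Step 1: a bound for each coordinate.** Let $a_2=(1+\eta)^2a_1\in[1/2,16]$, and define
$$\psi(b)=|b|\quad\text{if }|b|\le a_2,\qquad \psi(b)=64(\theta|b|)^{q-1}\quad\text{otherwise}.$$
Let $\bar e_i^t$ be the maximum of $|e_i^\tau|$ over $\max\{0,t-N\}\le\tau\le t$. We claim that
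$$|v_i^t|\le\psi(b_i^t)+(5/\eta)\,\bar e_i^t. \tag{6}$$

By (3), it suffices to show $|\omega_i^tb_i^t|\le\psi(b_i^t)+(4/\eta)\bar e_i^t$. This is clear if $|b_i^t|\le a_2$ or if $\bar e_i^t\ge\eta|b_i^t|/4$.

In the remaining case $t>N$, because $\|b^0\|_\infty\le1/2\le c_q$. For $t-N\le\tau<t$,
$$|b_i^\tau+e_i^\tau|\ge\Big(\frac1{1+\eta}-\frac\eta4\Big)|b_i^t|\ge\frac{|b_i^t|}{(1+\eta)^2}\ge a_1 .$$
Lemma 1(b) gives $|x_i^t|\ge\theta|b_i^t|/8$. Since $\omega\le\theta/\gamma$, we obtain $|\omega_i^tb_i^t|\le\psi(b_i^t)$. This proves (6).

Put $\Psi_j=\max_{t\in\mathcal B_j}\|\psi(b^t)\|$. Each nonzero $|b_i^t|$ doubles every $M$ steps. Its contributions to the sequence $(\Psi_j^2)$ therefore decay geometrically on both sides of the block where it crosses $a_2$. Hence
$$\sum_j\Psi_j^2\le Ck,\qquad \Psi_j\le a_2\sqrt{k_{\rm eff}(z^*)}+C\theta^{q-1}\sqrt k. \tag{7}$$

**Step 2: the coordinates outside $S$.** We prove by induction on $t^*$ that $\|u^t\|^2\le C_2\theta k$ for $t\le t^*$. The hypotheses of the lemma remain true when $t^*$ is decreased, so we may assume this bound for $t<t^*$.

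For $t\le t^*$, let $B^t$ be the diagonal matrix with entries $\gamma_i^t-1$ off $S$ and zero on $S$. Then $B^0=0$. For $t\ge1$, Lemma 1(a) shows that $B^t/(C_1a_0^2)$ has entries in $[0,1]$ and trace at most $h=C_2\theta k/a_0^2$. It is thus a convex combination of coordinate projections of rank at most $\lceil h\rceil$. It follows that $\|PB^tP\|\le\chi$.

Since $\theta v^t_{S^c}=-B^tu^t$ and $u^t=Pu^t$, equation (3) becomes
$$(I+PB^tP)u^t=\theta Pv_S^t+\zeta/\varepsilon_t .$$
Write $\sigma_t=\sigma/(\theta\varepsilon_t)$. We have $\|P_{SS}\|\le2/\theta$, and $PB^tP$ is positive semidefinite. Hence
$$\|u^t\|\le\sqrt{2\theta}\,(\|v_S^t\|+\sigma_t). \tag{8}$$
Every $g\in K^\perp$ satisfies $\|g_S\|\le\sqrt{2/\theta}\,\|g\|$. Therefore
$$e_S^t=H_{SS}v_S^t-(PB^tPu^t)_S+\zeta_S/\varepsilon_t,\qquad \|(PB^tPu^t)_S\|\le2\chi(\|v_S^t\|+\sigma_t). \tag{9}$$

**Step 3: summation over blocks.** Let $\bar\sigma_j=\max_{t\in\mathcal B_j}\sigma_t$. Then $\sum_j\bar\sigma_j^2\le3\sigma_{t^*}^2\le3\Delta^2k$. The last term of $e_S^t$ in (9) has a fixed direction and norm at most $\sqrt2\sigma_t$. So (9) and (6) give
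$$E_j\le\Delta V_j+2\bar\sigma_j,\qquad V_j\le\Psi_j+(5/\eta)(E_j+E_{j-1}).$$

Take $\ell_2$ norms in $j$ and use $\Delta\le\eta/20$. This yields $\|V\|\le2\|\Psi\|+4\sqrt k$, and (4) follows from (7). By (8), $\|u^{t^*}\|^2\le C\theta k$ with a constant that does not involve $C_2$. Choosing $C_2$ at least this large closes the induction.

When $\sigma=0$, taking $\ell_\infty$ norms instead gives (5). Finally,
$$z^{t+1}-z^*=\varepsilon_t\,(u^t+B^tu^t-\theta v_S^t),$$
which gives (2). ∎

## C The Proof of Lemma 3

Write $P=U^TU$, where $U$ consists of the first $\bar m$ rows of a uniform matrix in $SO(n)$. For a fixed unit vector $v$, the quantity $\|Uv\|$ concentrates around $\theta^{-1/2}$ at scale $n^{-1/2}$. The usual net argument then gives two statements about column submatrices, each with probability greater than $1/2$:
$$\|\theta U_S^TU_S-I\|\le C\sqrt{|S|/\bar m},\qquad \|U_J\|\le C\sqrt{(\bar m+|J|)/n}.$$
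Part (b) follows from the second statement, (F1), and a union bound over $|J|=h$.

For (a), consider the Frobenius distance from $\sqrt\theta\,U_S$ to the set of matrices $Y$ with $\|Y^TY-I\|\le C\sqrt{|S|/\bar m}$. It is $\sqrt\theta$-Lipschitz and has median zero. By (F1), it is at most $r$ with probability at least $1-2e^{-c\bar mr^2}$. In that case
$$H_{SS}=G+F,\qquad \|G\|\le C\sqrt{|S|/\bar m},\qquad \|F\|_F\le Cr .$$
For any finite family $(v^\tau)$, bound the maximum by a sum of squares for $G$, and use Cauchy–Schwarz in each row for $F$. This gives
$$\Big\|\max_\tau|(G+F)v^\tau|\Big\|\le\|G\|\Big(\sum_\tau\|v^\tau\|^2\Big)^{1/2}+\|F\|_F\max_\tau\|v^\tau\|, \tag{10}$$
which proves (a). ∎

## D The Proof of Theorems 1 and 2

Theorem 1 is the case $\sigma=0$ of Theorem 2.

Take $a_1=4$ and $\eta=1$, and fix $C_0$ so that $M>N$. Choose $c_1\le1/20$ with $C_3c_1^2<1$. We claim that, for a sufficiently small constant $a_0\le1/4$,
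$$\mu(S)+2\sqrt M\chi\le\Delta:=c_1a_0\qquad\text{whenever }|S|\le2k. \tag{11}$$

Under (i), splitting an index set into groups of size $s$ gives $\pi(h)\le2\lceil h/s\rceil/\theta$. Since $\sqrt M\le C\Lambda\le C\theta$, the left side of (11) is at most
$$C\big(\Lambda\delta_s+a_0^2+\Lambda k/s\big).$$
Choose $a_0$ first, and then the constants in (i). This gives (11).

Under (ii), we have $M\le C\log(en/k)$. Apply Lemma 3(a) with a small constant $r$ and a union bound over $S$. Apply Lemma 3(b) with $h=\lceil C_2\theta k/a_0^2\rceil$, which is at most $n$ when $\bar m/k$ is large. With probability at least $1-Ce^{-c\bar m}$, the left side of (11) is at most
$$C\Big(\sqrt{Mk/\bar m}+r+a_0^2+\sqrt M\,\frac k{\bar m}\log\frac{e\bar m}k\Big).$$
Choose $a_0$, then $r$, and then the constant in (ii). This again gives (11).

Now let $T=\operatorname{supp}z^*$. Call an index $i\notin T$ *flagged by time $t$* if $|e_i^\tau|>a_0$ for some $\tau\le t$. We consider only times with $\sigma\le\Delta\theta\sqrt k\,\varepsilon_t$.

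Suppose that at least $k$ indices are flagged by some such time, and let $t^*$ be the first one. Choose a set $J$ of exactly $k$ flagged indices that contains all those flagged before $t^*$. Lemma 2 applies to $S=T\cup J$ and gives
$$ka_0^2<\sum_jE_j^2\le C_3c_1^2a_0^2k<ka_0^2,$$
a contradiction.

Hence fewer than $k$ indices are flagged by any such time $t$. Apply Lemma 2 with $t^*=t$ and with $S$ equal to $T$ together with the flagged indices. This proves (2). ∎

## E The Proof of Theorem 3

Write $\lambda=\log(n/k)$. By Theorem 1 we may assume $k\lambda^{3/4}\le\bar m\le Ck\lambda$. Then $\theta\ge e^\lambda/(C\lambda)$ and $M=O(\log^2\lambda)$.

Fix $\eta\in(0,1/2)$ with $(1+\eta)^4\sqrt{2/(2+\iota)}<1$, and set
$$a_0=\frac{c_q}{1+\eta},\qquad a_1=(1+\eta)c_q,\qquad s=\lceil k\lambda^{-2/3}\rceil .$$
Since $\theta\to\infty$ and $N/M\to0$, the parameters $a_0,a_1,\eta$ are admissible in Lemma 2 for large $n$. Since $k\ge\lambda$, we have $s\le2k\lambda^{-2/3}$, $s\to\infty$ and $\log(en/s)=(1+o(1))\lambda$.

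**Step 1: properties of the design.** Apply Lemma 3, with a union bound over the sets $J\subseteq T^c$ of size $s$. With probability tending to one,
$$\mu(T\cup J)\le C\sqrt{s\lambda/\bar m}=O(\lambda^{-5/24}),\qquad \sqrt M\chi=O(\lambda^{-3/4}\log^2\lambda).$$
We may therefore take $\Delta=C\lambda^{-5/24}$. Lemma 3(a) also gives $\|P_{TT}\|\le(1+o(1))/\theta$.

We need the exact constant for the block $H_{JT}$. The law of $P_{T^cT}$ is invariant under orthogonal maps acting on the left, and $\|P_{T^cT}\|^2\le\|P_{TT}\|$. A uniformly random $(n-k)\times k$ isometry can be written as $Z(Z^TZ)^{-1/2}$ with $Z$ standard Gaussian. By (F2), $H_{T^cT}=\theta P_{T^cT}$ thus has the law of a product $ZY$, where $\|Y\|\le(1+o(1))/\sqrt{\bar m}$ with probability tending to one.

A fixed set of $s$ rows of $Z$ has operator norm at most $4\sqrt k$ with probability greater than $1/2$. Apply (F1) to its Frobenius distance from this set of matrices, with $r^2=2s\log(en/s)+2s$, and take a union bound. With probability tending to one, every $J$ of size $s$ satisfies
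$$H_{JT}=G+F,\qquad\|G\|\le C\sqrt{k/\bar m},\qquad\|F\|_F\le(1+o(1))\sqrt{2s\lambda/\bar m}.$$
None of these events depends on $z^*$.

**Step 2: fewer than $s$ indices are flagged.** Define flagged indices outside $T$ as in Appendix D, and suppose that $s$ of them occur. Choose the first such time $t^*$ and a set $J$ of size $s$ as before. Lemma 2 applies to $S=T\cup J$. For $t\le t^*$,
$$e_J^t=Fv_T^t+Gv_T^t+H_{JJ}v_J^t+g^t,\qquad\|g^t\|\le2\chi\|v_S^t\| .$$
Also $|v_J^t|\le|e_J^t|$ by (3). For each of the last three terms, we bound the squared norm of its entrywise maximum over $t\le t^*$, using (4):

- For $Gv_T^t$ the bound is $\|G\|^2M\sum_jV_j^2=O(k\lambda^{-3/4}\log^2\lambda)$.
- For $H_{JJ}v_J^t$ it is $\mu(S)^2\sum_jE_j^2=O(k\lambda^{-5/6})$.
- For $g^t$ it is $4\chi^2M\sum_jV_j^2=O(k\lambda^{-3/2}\log^4\lambda)$.

All three bounds are $o(s)$. By (10), (5) and the assumption on $\bar m$,
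$$a_0\sqrt s\le\|F\|_F\max_jV_j+o(\sqrt s)\le\Big((1+\eta)^3c_q\sqrt{\tfrac2{2+\iota}}+o(1)\Big)\sqrt s .$$
This contradicts the choice of $\eta$. Hence fewer than $s$ indices are ever flagged, and Lemma 2 gives (2) for all $t$. ∎

## F The Proof of Theorem 4

We compare each step with the direction towards the truth, as Kümmerle et al. (2021) do for $q=1$. A barrier argument replaces convexity.

Let $\phi(x)=((1+x^2)^{q/2}-1)/q$, so that $\phi'(x)=x/\gamma(x)$. Elementary calculations give
$$|\phi'|\le1,\qquad |(x\phi')'|\le2,\qquad q\phi\le x\phi'\le2\phi,\qquad \min\{x^2,|x|^q\}\le4\phi(x).$$
Let $T=\operatorname{supp}z^*$. For feasible $z$ and $\varepsilon>0$, put $x=z/\varepsilon$ and $h=(z-z^*)/\varepsilon\in K$, and define
$$G=\sum_{i\notin T}\phi(h_i),\qquad F=\sum_i\big(\phi(x_i)-\phi(z_i^*/\varepsilon)\big).$$
Then $|F-G|\le\|h_T\|_1$.

**Step 1: a local null space inequality.** We show that
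$$G\le s\vartheta^{q/p}/8\quad\Longrightarrow\quad\|h\|^2\le C\kappa^2\vartheta G. \tag{12}$$
Let $\tau=\vartheta^{1/p}$ and $S=T\cup\{i:|h_i|>\tau\}$. Then $|S|\le k+4G/\tau^q\le s$. Split $h_{S^c}=h'+h''$, where $h'$ contains the entries of modulus greater than one. We have
$$\|h'\|^2\le4\vartheta G,\qquad \|h'\|_1^2\le16\tau^{2-2q}G^2\le2s\vartheta G,\qquad\|h''\|^2\le4G .$$

Rescaling $D$ does not change $K$, $\kappa$ or $\delta_s$, so assume $\|D^+\|=1$. Then $\|h\|\le\kappa\|D^+h\|$ and $XD^+h=0$. Sorting $h'$ into groups of $s$ entries gives $\|XD^+h'\|\le2(\|h'\|+\|h'\|_1/\sqrt s)$. Hence
$$\|D^+h_S\|\le\sqrt2\,\big(\|XD^+h'\|+\sqrt\vartheta\,\|h''\|\big)\le C\sqrt{\vartheta G},$$
and (12) follows.

**Step 2: the barrier.** Let $R=C'\kappa^2\vartheta k$ with $C'$ large. By the assumption on $s$, (12) applies whenever $G\le5R$. In that case
$$\|h\|^2\le C\kappa^2\vartheta R,\qquad\|h_T\|_1\le\sqrt k\,\|h\|\le qR/4. \tag{13}$$
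In particular, $G=5R$ forces $F>4R$. So a continuous path of pairs $(z,\varepsilon)$ that starts with $G<5R$ and keeps $F\le4R$ also keeps $G<5R$.

**Step 3: induction.** We show that $G<5R$ and $F\le3R$ at $(z^t,\varepsilon_t)$ for all $t\ge1$. The point $z^1$ is the feasible point of least norm, so $\|h\|\le1$ and the claim holds at $t=1$.

First take the least squares step $x\to\hat x$ with $\varepsilon$ fixed. Write $\langle a,b\rangle_\gamma=\sum_ia_ib_i/\gamma(x_i)$. Since $\phi$ is concave in $x^2$,
$$F(x')\le F(x)+\tfrac12\big(\|x'\|_\gamma^2-\|x\|_\gamma^2\big).$$
Thus $F\le F(x)$ on the segment from $x$ to $\hat x$, and $F(\hat x)\le F(x)-\frac12\|x-\hat x\|_\gamma^2$.

Optimality gives $\langle\hat x,h\rangle_\gamma=0$. If $F(x)\ge2R$, then
$$\|x-\hat x\|_\gamma\|h\|\ge\langle x-\hat x,h\rangle_\gamma=\sum_i\phi'(x_i)h_i\ge qG-\|h_T\|_1\ge qR .$$
By (13), this gives $F(\hat x)\le3R-cR/(\kappa^2\vartheta)$. The same bound is immediate if $F(x)<2R$.

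Next decrease $\varepsilon$ with $z$ fixed. While $G\le5R$, the derivative of $F$ with respect to $\log(1/\varepsilon)$ is at most $2G+2\|h_T\|_1\le11R$. So $F$ increases by at most $8R/M\le cR/(\kappa^2\vartheta)$. By Step 2, $G<5R$ during both moves. This completes the induction, and (13) gives the theorem. ∎

## G The Proof of Theorem 5

The idea is that one linear relation ties a large true coefficient to $m$ false ones. These grow along with it and fit the data before the remaining true coefficients are detected.

In this section $\theta=d/m$ and $L=\theta^{(1-q)/4}$. The number $\nu$ is a small absolute constant with $1/\nu$ an integer. Constants in $O(\nu)$ are absolute, and $d$ is large.

**Step 1: the construction.** Partition the $d+1$ indices into $\{0\}$, $I$, $J$ and $Q$, where $|I|=\nu^{-2}$ and $|J|=m$. Write $J_0=J\cup\{0\}$, and set
$$z^*=\mathbf 1_{\{0\}}+\nu\mathbf 1_I,\qquad g=-\mathbf 1_{\{0\}}+\nu\mathbf 1_I+L\mathbf 1_J .$$
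Then $z^*\perp g$. Let $D$ be an isometry onto $g^\perp$, and let $\beta^*=D^Tz^*$. Thus $k_0=1+\nu^{-2}$.

We may write $X=AD$, where $A$ has independent $N(0,1/m)$ entries. The feasible set is $\{z:Az=Az^*,\ g^Tz=0\}$.

Let $\mathcal N$ be the $m$-dimensional space of vectors supported in $J_0$ and orthogonal to $g$, and let $\Pi$ be the projection onto it. Almost surely $\mathcal N$ contains a unique feasible point,
$$\bar z=\Pi z^*+(A|_{\mathcal N})^{-1}A(z^*-\Pi z^*).$$
With probability tending to one, all of the following hold:

- Every column of $A$ has norm at most $2$, and $\|A^TAz^*-z^*\|_\infty\le\nu$.
- $\|A_{Q^c}\|\le3$, and the eigenvalues of $A_QA_Q^T/\theta$ lie in $[1-\nu,1+\nu]$.
- $\sigma_{\min}(A|_{\mathcal N})\ge m^{-2}$, and hence $\|\bar z\|\le5m^2$.
- $|\bar z_j|\ge m^{-2}$ for all $j\in J_0$.

The first item follows from Gaussian tail bounds and $m\ge C\log d$. The next two follow from (F2) and (F3). For the last, note that $A(z^*-\Pi z^*)$ is independent of $A|_{\mathcal N}$, that $\|z^*-\Pi z^*\|\ge1$, and that $\Pi_{jj}\ge1/2$. Given $A|_{\mathcal N}$ of norm at most $3$, each $\bar z_j$ is therefore Gaussian with standard deviation at least $c/\sqrt m$. A union bound gives a failure probability of $O(m^{-1/2})+o(1)$.

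Consider one iteration. Write $f=1/(\theta\varepsilon_t)$ and $\hat x=z^{t+1}/\varepsilon_t$, so that $x^+=\rho\hat x$. For some $r\in\mathbb R^m$ and $\xi\in\mathbb R$,
$$\hat x=\gamma u,\qquad u=A^Tr+\xi g,\qquad A\hat x=\theta fAz^*,\qquad g^T\hat x=0 .$$
Subject to the last two constraints, $\hat x$ minimizes $\mathcal E=\sum_i\hat x_i^2/\gamma_i=\sum_i\gamma_iu_i^2$.

Call a state *calm* if $\gamma_i\le1+\nu$ on $I\cup Q$. In a calm state, $A\hat x_Q=\theta(r+O(\nu\|r\|))$.

**Step 2: one step before saturation.** Assume that the state is calm, that $f\le8$, and that all $\gamma_i\le\nu^2\theta$. Comparison with a feasible vector supported in $Q$ gives $\mathcal E=O(\theta f^2)$. Hence $\|\hat x_{Q^c}\|=O(\nu\theta f)$. It follows that $r=fAz^*+O(\nu f)$, and so $A^Tr=f(z^*+O(\nu))$ entrywise.

Put $\Sigma=\sum_{j\in J}\gamma_j$. We have
$$\sum_{i\ne0}\gamma_ig_i^2=(1+O(\nu))L^2\Sigma,\qquad\sum_{i\ne0}\gamma_ig_i(A^Tr)_i=O(\nu fL\Sigma).$$
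Solving $g^T\hat x=0$ for $\xi$ gives $|\xi|\le2f$ and
$$\hat x_0=(1+O(\nu))\,f\,\frac{\gamma_0L^2\Sigma}{\gamma_0+L^2\Sigma},\qquad u_j=(1+O(\nu))\varphi+O(\nu)\quad(j\in J), \tag{14}$$
where $\varphi=\hat x_0/(L\Sigma)$. On $I\cup Q$ we have $u_i=O(\nu)$, so $\gamma_i^+-1=O(\nu^2)$. The next state is therefore calm.

**Step 3: growth.** Start with $f\le1/8$. We follow the iteration as long as $f\le8$ and $\gamma_0\le\nu^2\theta$. The bounds below give $\gamma_j\le\max\{2,\gamma_0\}$ on $J$, so Step 2 applies throughout. By (14), $x_0\le1$ until $f$ exceeds $1/8$.

*First phase.* This lasts as long as $\varphi\le1/8$. Here $|u_j|\le1/4$, and so $\gamma_j\le2$ on $J$ by induction. Thus $\hat x_0\le Lm/4$. Once $f\ge4$, (14) gives $x_0^+\ge\frac32\max\{1,x_0^p\}$. The phase therefore ends within $C\log\log\theta$ further steps.

*Second phase.* At a step with $\varphi>1/8$, we have $f>1/8$ and $u_j\in[\varphi/2,2\varphi]$. Hence
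$$x_0^+\ge Lm/8,\qquad \frac12\,\frac{\gamma_j}{\Sigma}\,\frac{x_0^+}L\le x_j^+\le2\,\frac{\gamma_j}\Sigma\,\frac{x_0^+}L. \tag{15}$$
Summing over $j$ and comparing the $\ell_1$ and $\ell_p$ norms, we see that the new state satisfies
$$c\,m^{1-p}(x_0/L)^p\le\Sigma\le C(x_0/L)^p .$$
By (14), the following step has
$$\varphi\ge cL^{p-1}>1/8,\qquad x_0^+/m\ge c\,(x_0/m)^p. \tag{16}$$
So the second phase continues. Since $L$ is a fixed power of $\theta$, $\gamma_0$ reaches $\nu^2\theta$ after at most $C$ such steps.

The ratio $R=\max_J\gamma_j/\min_J\gamma_j$ starts at most $2$ and satisfies $R^+\le(4R)^p$ by (15). It therefore stays bounded by a constant.

**Step 4: choice of $\varepsilon_0$.** Fix any sufficiently large initial value of $\varepsilon_0$. Since $M\ge C\log\log d$, Step 3 gives a time $t_1$ with $\gamma_0^{t_1}\ge\nu^2\theta$ and $f\le8$.

The quantity $\max_{t\le t_1}\gamma_0^t$ is continuous in $\varepsilon_0$ and tends to $1$ as $\varepsilon_0\to\infty$. Increase $\varepsilon_0$ until it equals $\nu^2\theta$, and consider a time at which this value is attained. Then $x_0\ge c\sqrt\theta>Lm$, so the iteration is in the second phase.

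One more step gives $x_0\ge c\theta/m$ by (16), and $x_j\ge c\theta/(Lm^2)$ on $J$ by (15). Hence $\gamma_j\ge c\,\theta^{1+(1-q)/2}m^{-4}$ on $J_0$. The bound on $m$ implies $m^{13}=o(\theta^{(1-q)/2})$. So we have reached a state satisfying
$$\text{the state is calm},\qquad f\ge1/8,\qquad \gamma_j\ge m^9\theta f\quad\text{for all }j\in J_0. \tag{17}$$

**Step 5: condition (17) persists.** Let $\gamma_{\min}=\min_{J_0}\gamma_j$. Comparison with $\theta f\bar z$ gives
$$\gamma_{\min}\|u_{J_0}\|^2\le\mathcal E\le\theta^2f^2\|\bar z\|^2/\gamma_{\min}.$$
Thus $\|u_{J_0}\|\le5m^{-7}$. Since $\Pi u=\Pi A^Tr$, we get $\|r\|\le5m^{-5}$. The equation for $u_0$ then gives $|\xi|\le Cm^{-5}$. So $|u_i|\le Cm^{-5}$ on $I\cup Q$, and the next state is calm.

Because $g^T\hat x=0$, the vector $\hat x-\Pi\hat x-\hat x_Q$ has norm $O(1)$. Hence $\|A(\hat x-\Pi\hat x)\|\le C\theta m^{-5}$. Inverting $A$ on $\mathcal N$ gives
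$$\|\Pi\hat x-\theta f\bar z\|\le C\theta m^{-3}.$$
It follows that $|x_j^+|\ge\theta f^+/(2m^2)$ on $J_0$, and therefore
$$\gamma_j^+\ge\theta f^+\,\frac{(\theta f^+)^{1-q}}{4m^4}\ge m^9\theta f^+ .$$

Thus (17) holds at all later times. In particular the state stays calm, so $z_I^t=O(\varepsilon_t)\to0$. Since $\|z_I^*\|=\|z^*\|/\sqrt2$ and $D$ is an isometry, the theorem follows. ∎
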